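\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\QQ}{\mathrm Q}
\newcommand{\KK}{\mathsf K}
\newcommand{\hP}{\widehat{\mathrm P}}
\newcommand{\hQ}{\widehat{\mathrm Q}}
\newcommand{\hR}{\widehat R}
\newcommand{\hf}{\widehat f}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{assumpE}{Assumption E}
\newtheorem*{assumpM}{Assumption M}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bf Functional Regression with Nonstationarity and Error Contamination:
A Short Proof of Consistency and Asymptotic Normality}
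\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Nam and Seo (2025), on the
consistency and pointwise asymptotic normality of an autocovariance-based slope
estimator for a cointegrated functional regressor observed with error. We show
that their two-step estimator equals a one-step truncated singular value
estimator. One elementary perturbation inequality, applied twice, then handles
both its nonstationary and its stationary component. The proof needs no
convergence to stochastic integrals, no mixing inequality and no analysis of
individual eigenvectors. As originally stated, the theorem omits some conditions
and is false without them. We prove it with these conditions made explicit and
give counterexamples to the unqualified statement. The eigenvalue spacing
condition is removed for consistency and weakened for normality.
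\end{abstract}

\section{Introduction}\label{sec:intro}

Many economic time series of curves or densities have stochastic trends, and most
are reconstructed from noisy or discrete records. The first feature is described
by the theory of cointegration in Hilbert space (Chang, Kim and Park, 2016;
Beare, Seo and Seo, 2017). The second makes a functional regressor endogenous,
which for stationary data can be remedied by using its lags as instruments (Chen,
Guo and Qiao, 2022; Seong and Seo, 2025). Nam and Seo (2025), hereafter NS, treat
both features together. Their main result, Theorem 4.3, states that the
stationary component of their estimator is consistent, so that the whole
estimator is, and that the estimator is pointwise asymptotically normal.

The proof in NS is the only one known to us; the later work of Nam and Seo (2026)
concerns a finite-dimensional regressor. It has three layers. Limit theory for
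the estimated projections is adapted from Seo (2024). This yields the limit of
the first-step estimator, whose error is then followed through the second step.
Finally, the stationary component is treated by appeal to the proofs of two
theorems of Seong and Seo (2025), under a condition on the sum of the inverse
spacings of all retained eigenvalues.

We replace these layers by three observations. First, the first-step estimator
cancels exactly from the second step, so there is no error to follow. Second,
crude orders of magnitude suffice to separate the trends from the stationary
part. We can afford to lose a factor $\log T$, and at that price the unit-root
limit theory for cross moments is replaced by the Cauchy--Schwarz inequality.
Third, separating the trends and regularizing the inverse are the same operation,
namely truncating a singular value decomposition, and one inequality controls
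both. Apart from elementary facts, the proof relies only on Weyl's inequality,
Donsker's theorem in $\mathbb R^d$ and the scalar martingale central limit
theorem.

The tools are classical. The perturbation inequality is essentially due to Wedin
(1972, 1973); see P.~C.~Hansen (1987) for its use with truncated inverses. The
logarithmic bound uses the dyadic splitting familiar from the
Rademacher--Menshov inequality. We prove both. The regularization bias is handled
by a density argument that is standard for inverse problems (Engl, Hanke and
Neubauer, 1996). Centering at a random projection appears in Cardot, Mas and
Sarda (2007), and the final reduction to a martingale follows Seong and Seo
(2025) and NS.

The statement in NS needs correction before any proof can be given. Its
hypotheses do not make the lagged regressor a valid instrument, and they do not
imply the stated limit law. The conditions we add are those of the result of
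Seong and Seo (2025) that NS invoke. Even then, normality can fail at the rare
sample sizes for which the truncation threshold nearly equals a population
eigenvalue. We give counterexamples on all these points. The estimator, its
data-driven truncation rule and the limit law are those of NS, and we add no
smoothness or eigenvalue decay assumption.

Sections \ref{sec:prelim} and \ref{sec:model} set out the notation and the model.
Section \ref{sec:est} states the results, Section \ref{sec:ex} gives the
counterexamples, and Section \ref{sec:conc} closes the main text. The whole proof
of the main theorem consists of Appendices \ref{app:prelim} and \ref{app:proofs}.
Appendix \ref{app:supp} recovers the limit laws in Theorems 4.1 and 4.2 of NS as
by-products.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\HH$ be a real separable Hilbert space, and let $\HH_y$ be $\mathbb R$ or
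$\HH$. We write $(v\otimes w)h=\langle v,h\rangle w$. For operators, $\|\cdot\|$,
$\to_p$, $O_p$ and $o_p$ refer to the operator norm, and $\dag$ denotes the
Moore--Penrose inverse. Sums over $t$ run from $1$ to $T$, and $c$ is a positive
constant that may change from line to line.

Let $G=\sum_j\sigma_j[G]\,w_j\otimes v_j$ be a singular value decomposition of a
compact operator, with $\sigma_1[G]\ge\sigma_2[G]\ge\cdots$. If $\sigma_k[G]>0$,
put
\[
\PP_k[G]=\sum_{j\le k}v_j\otimes v_j,\qquad
\QQ_k[G]=\sum_{j\le k}w_j\otimes w_j,\qquad
R_k[G]=\sum_{j\le k}\sigma_j[G]^{-1}v_j\otimes w_j .
\]
We call $R_k[G]$ the truncated inverse. With the arguments suppressed,
\begin{equation}\label{eq:svd}
\begin{gathered}
GR=\PP,\qquad RG=\QQ,\qquad R=\QQ R=R\PP,\qquad \|R\|=1/\sigma_k,\\
(I-\PP)G=G(I-\QQ),\qquad \|(I-\PP)G\|=\sigma_{k+1}.
\end{gathered}
\end{equation}
Weyl's inequality states that $|\sigma_j[G']-\sigma_j[G]|\le\|G'-G\|$ for all $j$.

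\subsection{Cointegrated $\HH$-valued time series}

As in NS, let $\Delta x_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with
$\sum_j j\|\psi_j\|<\infty$. The $\varepsilon_t$ are iid and centered, with a
finite fourth moment and a positive definite covariance. Put
$\psi(1)=\sum_j\psi_j$. With the initialization used by NS,
\begin{equation}\label{eq:bn}
x_t=X_t+\eta_t,\qquad X_t=\psi(1)\sum_{s=1}^t\varepsilon_s,\qquad
\eta_t=\sum_{j\ge0}\widetilde\psi_j\varepsilon_{t-j},\qquad
\sum_j\|\widetilde\psi_j\|<\infty ,
\end{equation}
where $X_t=0$ for $t\le0$. Let $\PP^N$ and $\PP^S$ be the orthogonal projections
onto $\HH^N=\ran\psi(1)$, which will be finite-dimensional, and onto its
orthogonal complement $\HH^S$. The sequences $u_t^N=\PP^N\Delta x_t$ and
$u_t^S=\PP^Sx_t$ are stationary with finite fourth moments.

\section{The model}\label{sec:model}

For a bounded linear map $f:\HH\to\HH_y$, we observe $y_t=f(x_t)+u_t$ and
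$\tilde x_t=x_t+e_t$. Thus
\[
y_t=f(\tilde x_t)+\tilde u_t,\qquad \tilde u_t=u_t-f(e_t).
\]
Fix a lag $\kappa\ge0$. Put $f^N=f\PP^N$, $f^S=f\PP^S$,
$\mathcal E_t^x=(u_t^N,u_t^S)$ and
\[
z_t=\PP^S\tilde x_t,\qquad \Gamma=\E[u^S_{t-\kappa}\otimes u^S_t],\qquad
\widetilde C_0=\E[z_t\otimes z_t],\qquad
\widetilde C_u=\E[\tilde u_t\otimes\tilde u_t].
\]
As in NS, the last two operators are understood not to depend on $t$. We write
$\sigma_j=\sigma_j[\Gamma]$. Then $\lambda_j=\sigma_j^2$ are the eigenvalues of
$\Gamma\Gamma^*$, the operator that NS call $D_\kappa^S$. The next three
assumptions are those of NS.

\begin{assumption}\label{as:1}
\begin{enumerate}[(a)]
\item \eqref{eq:bn} holds, and $d=\dim\HH^N$ is finite and known.
\item $\mathcal E_t^x$ is stationary and geometrically strongly mixing.
\item For each $\ell$, the sample mean of
$\mathcal E_t^x\otimes\mathcal E_{t+\ell}^x$ is within $O_p(T^{-1/2})$ of its
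expectation.
\item $\sup_t\E\|u_t\|^{2+\delta}<\infty$ for some $\delta>0$, and $u_t$ obeys the
invariance principle. If $\xi_t$ is any finite vector of continuous linear
functionals of $(u_t,\mathcal E^x_t)$, then
$T^{-1}\sum_t\sum_{s=1}^t\xi_s\xi_t'\to_d\int_0^1W\,dW'
+\sum_{j\ge0}\E[\xi_{t-j}\xi_t']$, where the Brownian motion $W$ has the long-run
covariance of $\xi_t$.
\end{enumerate}
\end{assumption}

\begin{assumpE}
Either $\kappa=0$ and $e_t=0$, or $\kappa\ge1$ and the following hold. The
sequence $e_t$ is stationary and geometrically strongly mixing,
$\E\|e_t\|^4<\infty$, and $T^{-1}\sum_te_t=O_p(T^{-1/2})$. For $|\ell|\ge\kappa$
and $b\in\{e,u^N,u^S\}$, we have $\E[e_t\otimes b_{t+\ell}]=0$ and
$T^{-1}\sum_te_t\otimes b_{t+\ell}=O_p(T^{-1/2})$.
\end{assumpE}

\begin{assumption}\label{as:2}
$\Gamma\Gamma^*$ is injective on $\HH^S$, and $f^S$ is Hilbert--Schmidt. The
threshold is $\alpha=\alpha_T=a_1T^{-a_2}$ with $a_1>0$ and $0<a_2<1/2$. The
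$u_t$ are martingale differences for
$\mathfrak F_t=\sigma(u_s,\mathcal E^x_{s+1}:s\le t)$.
\end{assumption}

NS also impose the spacing condition
\begin{equation}\label{eq:gap}
\lambda_1>\lambda_2>\cdots>0,\qquad
(T\alpha)^{-1/2}\sum_{j\le\KK_S}\tau_j\to_p0,\qquad
\tau_j=\max_{i\ne j}|\lambda_i-\lambda_j|^{-1},
\end{equation}
where $\KK_S$ is the truncation level defined in Section \ref{sec:estimator}.

None of these conditions restricts the dependence between $u_t$ and past
measurement errors, or the conditional covariance of $\tilde u_t$. To obtain the
Gaussian limit we use the following condition, in which
$\mathfrak G_t=\sigma(\tilde u_s,z_{s+1-\kappa}:s\le t)$.

\begin{assumpM}
\begin{enumerate}[(a)]
\item $\E[\tilde u_t\mid\mathfrak G_{t-1}]=0$.
\item $\E[\tilde u_t\otimes\tilde u_t\mid\mathfrak G_{t-1}]=\widetilde C_u$.
\item $\E[\|\tilde u_t\|^{2+\delta}\mid\mathfrak G_{t-1}]\le c$ for some
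$\delta\in(0,2]$.
\item $T^{-1}\sum_tz_t\otimes z_t=\widetilde C_0+o_p(\alpha)$.
\end{enumerate}
\end{assumpM}

\begin{remark}\label{rem:M}
NS take their central limit step from Seong and Seo (2025), who assume (a)--(c)
and a stronger form of (d); see Assumption 1(c), (d) and (g) in the preprint
version of that paper. Section \ref{sec:ex} shows that none of (a)--(c) can
simply be deleted. Part (d) follows from Assumption \ref{as:1}(c) when $e_t=0$.
It is also automatic if the stationarity and mixing assumptions of NS are read as
applying to $(\mathcal E_t^x,e_t)$ jointly (Appendix \ref{app:supp}). For
example, Assumption M holds if $e_t$ is iid and independent of $(x,u)$, and $u_t$
has a constant covariance and a bounded moment of order $2+\delta$ given
$\mathfrak F_{t-1}$.
\end{remark}

\section{Estimation and inference}\label{sec:est}

\subsection{The estimator}\label{sec:estimator}

Define
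\[
A=\frac1T\sum_t\tilde x_{t-\kappa}\otimes\tilde x_t,\qquad
U=\frac1T\sum_t\tilde x_{t-\kappa}\otimes\tilde u_t,\qquad
U^S=U\PP^S=\frac1T\sum_tz_{t-\kappa}\otimes\tilde u_t ,
\]
and put $\widehat C=A^*$ and $\widehat D=\widehat C^*\widehat C$. Let
\[
\hP^N=\PP_d[A],\quad \hQ^N=\QQ_d[A],\quad \hP^S=I-\hP^N,\quad \hQ^S=I-\hQ^N,\quad
A^S=\hP^SA\hQ^S .
\]
So $A^S$ is $A$ with its first $d$ singular terms deleted. The truncation levels
are $\KK_S=\#\{j:\sigma_j[A^S]^2>\alpha\}$ and $\KK=d+\KK_S$. We set
$\hP^{\KK_S}=\PP_{\KK_S}[A^S]$ and $\hP^{\KK}=\hP^N+\hP^{\KK_S}$. Let
$\widehat D_\KK^{-1}$ be the inverse of $\widehat D$ on $\ran\hP^\KK$, extended
by zero. The estimator of NS is $\hf=\hf^N+\hf^S$, where
\begin{align*}
\hf^N&=\Big(\frac1T\sum_t\tilde x_{t-\kappa}\otimes y_t\Big)
\widehat C\widehat D_\KK^{-1}\hP^N,\\
\hf^S&=\Big(\frac1T\sum_t\tilde x_{t-\kappa}\otimes(y_t-\hf^N\tilde x_t)\Big)
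\widehat C\widehat D_\KK^{-1}\hP^S .
\end{align*}

\begin{remark}\label{rem:adjoint}
NS display the definition $\widehat C=A$. Their proofs, however, start from the
identity $T^{-1}\sum_t\tilde x_{t-\kappa}\otimes f(\tilde x_t)=f\widehat C^*$,
which requires $\widehat C=A^*$. We follow the proofs, for the sample and the
population operator alike. This is also the convention of Seong and Seo (2025).
The two conventions agree when $\kappa=0$.
\end{remark}

Write $\hR^N=R_d[A]$ and $\hR^S=R_{\KK_S}[A^S]$, so that
$\|\hR^S\|\le\alpha^{-1/2}$. Our first result is algebraic. It shows that taking
residuals in the second step has no effect.

\begin{proposition}\label{prop:exact}
Whenever $\sigma_d[A]>0$,
\[
\hf^N=f\hP^N+U\hR^N\qquad\text{and}\qquad \hf^S=f\hP^{\KK_S}+U\hR^S .
\]
\end{proposition}

The second result removes the stochastic trends from the problem.

\begin{proposition}\label{prop:sep}
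Under Assumptions \ref{as:1}, E and \ref{as:2}, each of $\hP^N-\PP^N$,
$\hQ^N-\PP^N$ and $U\hR^N$ is $O_p(T^{-1}\log T)$. Moreover,
\[
A^S=\Gamma+O_p(T^{-1/2})\qquad\text{and}\qquad U\hR^S=U^S\hR^S+o_p(T^{-1/2}).
\]
\end{proposition}

\subsection{Consistency and asymptotic normality}

Fix $\zeta\in\HH$ with $\PP^S\zeta\ne0$, and define
\[
h_k=R_k[\Gamma]\zeta,\qquad \theta_k=\langle h_k,\widetilde C_0h_k\rangle,\qquad
S_T(k)=\frac1{\sqrt{T\theta_k}}\sum_t\langle z_{t-\kappa},h_k\rangle\tilde u_t .
\]
Then $\theta_{\KK_S}$ is the normalizing factor of NS. (If $\PP^S\zeta=0$, this
factor vanishes and their statement is undefined.) The statistics of interest are
\[
Z_T=\sqrt{T/\theta_{\KK_S}}\,(\hf-f\hP^\KK)\zeta,\qquad
Z_T^S=\sqrt{T/\theta_{\KK_S}}\,(\hf^S-f^S\hP^{\KK_S})\zeta .
\]
Theorem 4.3 of NS asserts that $\hf^S\to_pf^S$ and
$Z_T=Z_T^S+o_p(1)\to_dN(0,\widetilde C_u)$ under Assumptions \ref{as:1}, E,
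\ref{as:2} and \eqref{eq:gap}. Its corrected form is as follows. Here $\rho_k$ is
the correlation between $\langle z_t,h_k\rangle$ and $\langle z_t,h_{k+1}\rangle$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}, E and \ref{as:2} hold. Then
$\hf^N=f^N+O_p(T^{-1}\log T)$, and the following hold.
\begin{enumerate}[(i)]
\item If $T^{-1}\sum_t\PP^Se_{t-\kappa}\otimes u_t=o_p(\alpha^{1/2})$, then
$\hf^S\to_pf^S$ and $\hf\to_pf$.
\item Under \eqref{eq:gap}, $Z_T=Z_T^S+o_p(1)$. If also $U^S=O_p(T^{-1/2})$, then
$Z_T=S_T(\KK_S)+o_p(1)$.
\item Under \eqref{eq:gap} and Assumption M, all conclusions of (i) and (ii)
hold, and
\begin{equation}\label{eq:clt}
Z_T=Z_T^S+o_p(1)\to_dN(0,\widetilde C_u)
\end{equation}
along every sequence of sample sizes for which
\begin{equation}\label{eq:notie}
\sqrt T\,\inf_j|\sigma_j-\alpha_T^{1/2}|\to\infty .
\end{equation}
There is always such a sequence of natural density one. If $\rho_k\to1$, then
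\eqref{eq:clt} holds along all sample sizes.
\end{enumerate}
\end{theorem}

Part (i) needs no spacing condition, and its proviso is void in the error-free
case. Parts (i) and (ii) allow heteroskedasticity and all the serial correlation
that Assumption E permits. In that generality, (ii) says that $Z_T$ has the limit
claimed by NS if and only if $S_T(\KK_S)$ does. The exceptional sample sizes in
(iii) cannot be avoided in general (Example \ref{ex:tie}).

\begin{remark}
In (ii), and in (iii) under \eqref{eq:notie}, the proof uses \eqref{eq:gap} only
through the positivity of the $\lambda_j$ and the condition
$\sqrt T(\lambda_{\KK_S}-\lambda_{\KK_S+1})\to_p\infty$. It therefore also covers
repeated eigenvalues, for which NS (Remark 4.4) give a separate argument.
\end{remark}

\begin{remark}
If $\kappa=0$, then $\rho_k^2=\theta_k/\theta_{k+1}$. So $\rho_k\to1$ whenever
$\theta_k$ converges or is regularly varying in $k$.
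\end{remark}

\section{Counterexamples}\label{sec:ex}

Each example below satisfies all the hypotheses of Theorem 4.3 of NS and violates
its conclusion. None is needed for the proof of Theorem \ref{thm:main}.

Take $\HH_y=\mathbb R$, $\alpha=T^{-1/4}$ and an orthonormal basis
$v_0,v_1,\ldots$ of $\HH$. Let all $\epsilon_{t,j}$ and $\xi_t$ be independent
standard normal variables. Unless stated otherwise,
\[
x_t=\Big(\sum_{s=1}^t\epsilon_{s,0}\Big)v_0+\sum_{j\ge1}4^{-j}s_{t,j}v_j,\qquad
s_{t,j}=\epsilon_{t,j}+\epsilon_{t-1,j}+\epsilon_{t-2,j}.
\]
For $\kappa\le2$, the operator $\Gamma$ is diagonal with
$\sigma_j=(3-\kappa)16^{-j}$. In every example, $(u_t,\mathcal E_t^x,e_t)$ is
stationary and finitely dependent with the required moments. This gives the
sample moment conditions and Assumption \ref{as:1}(d) (B.~E.~Hansen, 1992). The
eigenvalues are geometric, so $\sum_{j\le\KK_S}\tau_j=O_p(\alpha^{-1})$ and
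\eqref{eq:gap} holds.

\subsection{Conditions on the errors}

\begin{example}[Invalid instrument]
Let $\kappa=1$, $f=0$, $e_t=\xi_tv_1$ and $u_t=\xi_{t-1}$. Then
$U^S\to_p\langle v_1,\cdot\rangle$. Propositions \ref{prop:exact} and
\ref{prop:sep}, together with \eqref{eq:second} below, give
$\hf^S(v_1)\to_p1/\sigma_1=8$. The estimator is inconsistent.
\end{example}

\begin{example}[Serial correlation]
Let $\kappa=2$, $u_t=0$, $e_t=(\xi_t+\xi_{t-1})v_0$,
$f=-\langle v_0,\cdot\rangle$ and $\zeta=v_1$. Theorem \ref{thm:main}(ii) gives
$Z_T=(3T)^{-1/2}\sum_ts_{t-2,1}(\xi_t+\xi_{t-1})+o_p(1)\to_dN(0,10/3)$, whereas
$\widetilde C_u=2$.
\end{example}

\begin{example}[Heteroskedasticity]
Let $\kappa=0$, $u_t=s_{t,1}\xi_t$ and $\zeta=v_1$. Then
$Z_T=(3T)^{-1/2}\sum_ts_{t,1}^2\xi_t+o_p(1)\to_dN(0,9)$, whereas
$\widetilde C_u=3$.
\end{example}

\begin{example}[Heavy conditional tails]
Let $\kappa=0$, and let the pairs $(u_t^S,u_t)$ be iid and independent of the
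random walk. Take $u_t^S=\pm v_{J_t}$ with $\mathbb P(J_t=j)=2^{-j}$. Given
$J_t=j$, let $u_t=\pm2^{10j}$ with total probability $2^{-20j}$, and $u_t=0$
otherwise. All signs are independent and fair. Then $\E|u_t|^{2+\delta}<\infty$
for $\delta<1/10$, and M(a), (b) and (d) hold with $\widetilde C_u=1$. For
$\zeta=\sum_{j\ge1}j^{-1}v_j$ we have $\theta_k=\sum_{j\le k}2^jj^{-2}$. With
probability tending to one, $\KK_S$ is one of the integers $k$ within $2$ of
$\frac18\log_2T$. For each such $k$, the terms of $S_T(k)$ with $J_t>k/2$ all
vanish, except with probability $O(T2^{-21k/2})\to0$. The other terms have total
variance $\theta_{\lfloor k/2\rfloor}/\theta_k\to0$. Hence $Z_T\to_p0$.
\end{example}

\subsection{Ties at the threshold}

\begin{example}\label{ex:tie}
Let $\kappa=1$, $u_t=0$, $e_t=\xi_t\sum_{j\ge1}2^{-j}v_j$,
$f=-2\langle v_1,\cdot\rangle$ and $\zeta=\sum_{j\ge1}(-2)^{-j}v_j$. Then
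$\tilde u_t=\xi_t$ and Assumption M holds. Put
$N_T=T^{-1/2}\sum_t\xi_{t-1}\xi_t$, so that $N_T\to_dN(0,1)$. Since
\[
2\langle z_t,h_k\rangle=\xi_t\sum_{j=1}^k(-4)^j+\sum_{j=1}^k(-2)^js_{t,j},
\]
we have $S_T(k)=(-1)^kN_T+o_p(1)$ whenever $k\to\infty$.

Now take $T=\sigma_k^{-8}=2^{32k-8}$, so that $\alpha^{1/2}=\sigma_k$. Put
$\Xi=A^S-\Gamma$ and $\hat\sigma=\sigma_k[A^S]$. With probability tending to one,
$\KK_S=k$ if $\hat\sigma>\sigma_k$, and $\KK_S=k-1$ otherwise. By Lemma
\ref{lem:wedin} at ranks $k-1$ and $k$, the $k$th singular vectors $\hat w$ and
$\hat v$ of $A^S$ can be taken to be $v_k+O(\|\Xi\|/\sigma_k)$. The equations
$A^S\hat w=\hat\sigma\hat v$ and $(A^S)^*\hat v=\hat\sigma\hat w$ give
\[
(\hat\sigma-\sigma_k)\langle\hat v+\hat w,v_k\rangle
=\langle\Xi\hat w,v_k\rangle+\langle\hat v,\Xi v_k\rangle .
\]
Using \eqref{eq:AS} below and $4^{-k}\asymp T^{-1/16}$, we obtain
\[
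\hat\sigma-\sigma_k=\langle\Xi v_k,v_k\rangle+O_p(T^{-7/8})
=4^{-k}T^{-1/2}\{N_T+o_p(1)\}.
\]
So the sign of $N_T$ decides between $\KK_S=k$ and $\KK_S=k-1$, and
$Z_T=(-1)^k|N_T|+o_p(1)$. Along even $k$ the limit is half-normal. This is a
model selection effect of the kind discussed by Leeb and P\"otscher (2005).
\end{example}

\section{Concluding remarks}\label{sec:conc}

The estimator of NS is built from a truncated inverse of one sample
autocovariance operator. Its behavior is governed by two gaps in the singular
values: one of order $T$ after the stochastic trends, and one at the truncation
point. Consistency uses only the first. We have not revisited the further results
of NS on centering at $f(\zeta)$ or on models with an intercept. Those results
build on \eqref{eq:clt}, so the qualifications above are relevant to them too.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}

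\subsection{Truncated inverses}

\begin{lemma}[after Wedin, 1972, 1973]\label{lem:wedin}
Let $G$ and $G'$ be compact, and put $s_j=\sigma_j[G]$. Suppose that
$g=s_k-s_{k+1}>0$ and $\nu=\|G'-G\|\le g/2$. Then
\[
\|\PP_k[G']-\PP_k[G]\|\le\frac{4\nu}g,\qquad
\|\QQ_k[G']-\QQ_k[G]\|\le\frac{4\nu}g,\qquad
\|R_k[G']-R_k[G]\|\le\frac{16\nu}{s_k^2-s_{k+1}^2}.
\]
\end{lemma}

\begin{proof}
Drop the index $k$ from the operators, and mark the objects belonging to $G'$ by
primes. By Weyl's inequality, $s_k'\ge s_k/2$, and both $s_k'-s_{k+1}$ and
$s_k-s_{k+1}'$ are at least $g/2$. By \eqref{eq:svd},
\begin{align*}
(I-\PP)\PP'&=(I-\PP)(G'-G)R'+G(I-\QQ)\QQ'R',\\
\QQ'(I-\QQ)&=R'(G'-G)(I-\QQ)+R'\PP'(I-\PP)G .
\end{align*}
The larger of the norms of the two left sides, say $m$, therefore satisfies
$m\le(\nu+s_{k+1}m)/s_k'$. Hence $m\le2\nu/g$. The same bound holds with $G$ and
$G'$ exchanged. The first two claims now follow from
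$\PP'-\PP=(I-\PP)\PP'-\PP(I-\PP')$ and its analogue for $\QQ$. Finally,
\[
R'-R=-R'(G'-G)R+R'\PP'(I-\PP)-(I-\QQ')\QQ R
\]
has norm at most $2\nu/s_k^2+4\nu/(s_kg)+2\nu/(s_kg)\le8\nu/(s_kg)$, and
$2s_kg\ge s_k^2-s_{k+1}^2$.
\end{proof}

\subsection{Iterated sums of random elements}

We say that a Hilbert-valued sequence $(p_t)_{t\ge1}$ has \emph{short memory} if
$\E\|\sum_{t\in J}p_t\|^2\le c|J|$ for every finite interval $J$ of positive
integers. Sums and bounded linear images of such sequences have short memory.

\begin{lemma}\label{lem:dyadic}
If $(p_t)$ and $(q_t)$ have short memory, then, whatever their joint law,
\[
\E\Big\|\sum_{1\le s\le t\le T}p_s\otimes q_t\Big\|=O(T\log T).
\]
\end{lemma}

\begin{proof}
Let $m_n$ be the supremum of $\E\|\sum_{s,t\in J,\,s\le t}p_s\otimes q_t\|$ over
intervals with $|J|\le2^n$. Split $J$ into consecutive intervals $J_1,J_2$ of
length at most $2^{n-1}$. The sum splits into the corresponding sums for $J_1$
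and $J_2$ and the term $(\sum_{J_1}p_s)\otimes(\sum_{J_2}q_t)$. The
Cauchy--Schwarz inequality gives $m_0\le c$ and $m_n\le2m_{n-1}+c2^{n-1}$. Hence
$m_n\le c2^n(1+n/2)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:exact}]
The singular value decomposition of $A$ gives
$\widehat C\widehat D_\KK^{-1}\hP^N=\hR^N$ and
$\widehat C\widehat D_\KK^{-1}\hP^S=\hR^S$. We also have
$T^{-1}\sum_t\tilde x_{t-\kappa}\otimes y_t=fA+U$, $A\hR^N=\hP^N$ and
$A\hR^S=\hP^{\KK_S}$. Both formulas follow, because the term subtracted in the
second step is $\hf^NA\hR^S=\hf^N\hP^N\hP^{\KK_S}=0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sep}]
Write $L=\log T$ and $V=T^{-1}\sum_tX_t\otimes X_t$. The sequences
$\varepsilon_t$, $u_t$ and $e_t$ have short memory, since they have bounded
second moments and are orthogonal beyond a fixed lag. So does $\eta_t$, by
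\eqref{eq:bn} and Minkowski's inequality. Hence $\tilde u_t$,
$r_t=\tilde x_t-X_t$ and $r_t'=\tilde x_{t-\kappa}-X_t$ have short memory. Now
\[
A-V=\frac1T\sum_t(X_t\otimes r_t+r_t'\otimes X_t+r_t'\otimes r_t),\qquad
U=\frac1T\sum_t(X_t\otimes\tilde u_t+r_t'\otimes\tilde u_t).
\]
Apply Lemma \ref{lem:dyadic} to the terms containing $X_t$, and the
Cauchy--Schwarz inequality to the others. This gives
\begin{equation}\label{eq:crude}
A-V=O_p(L),\qquad U=O_p(L).
\end{equation}

The random walk $X_t$ has a nonsingular increment covariance on the
$d$-dimensional space $\HH^N$. By Donsker's theorem,
$V/T\to_dV_1=\int_0^1W^N\otimes W^N$ for a nondegenerate Brownian motion $W^N$ in
$\HH^N$. Its path almost surely spans $\HH^N$, so $V_1$ is positive definite
there. Thus $\|V\|=O_p(T)$, $1/\sigma_d[V]=O_p(T^{-1})$ and $\sigma_{d+1}[V]=0$.
With probability tending to one, $\PP_d[V]=\QQ_d[V]=\PP^N$, and Lemma
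\ref{lem:wedin} applies to $(G,G',k)=(V,A,d)$. It gives
\begin{equation}\label{eq:first}
\hP^N-\PP^N=O_p(L/T),\qquad \hQ^N-\PP^N=O_p(L/T),\qquad
\hR^N-V^\dag=O_p(L/T^2).
\end{equation}
(If $d=0$, all these operators are zero.) In particular, $\hR^N=O_p(T^{-1})$ and
$U\hR^N=O_p(L/T)$. Next, by \eqref{eq:crude} and \eqref{eq:first},
\begin{equation}\label{eq:AS}
A^S=(\hP^S\PP^N)V(\PP^N\hQ^S)+\hP^S(A-V)\hQ^S=\PP^SA\PP^S+O_p(L^2/T).
\end{equation}
Assumptions \ref{as:1}(c) and E give
$\PP^SA\PP^S=T^{-1}\sum_tz_{t-\kappa}\otimes z_t=\Gamma+O_p(T^{-1/2})$. Lastly,
\[
(U-U^S)\hR^S=U(\PP^N\hQ^S)\hR^S=O_p(L^2T^{-1}\alpha^{-1/2})=o_p(T^{-1/2}).
\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The two propositions give the rate for $\hf^N$. Since
$\PP^N\hP^{\KK_S}=O_p(T^{-1}\log T)$, they also give
\begin{equation}\label{eq:lin}
\hf-f\hP^\KK=U^S\hR^S+o_p(T^{-1/2}),\qquad
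\hf^S-f^S\hP^{\KK_S}=U^S\hR^S+o_p(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Part (i).} Write
\[
U^S=\frac1T\sum_tu^S_{t-\kappa}\otimes u_t
+\frac1T\sum_t\PP^Se_{t-\kappa}\otimes u_t
-f\,\frac1T\sum_tz_{t-\kappa}\otimes e_t .
\]
Since $T\,\mathbb P(\|u_t^S\|^4>T)\to0$, inserting the indicators
$1\{\|u^S_{t-\kappa}\|\le T^{1/4}\}$ leaves the first term unchanged with
probability tending to one. It then becomes an average of martingale differences
with second moments $O(T^{1/2})$ in the Hilbert--Schmidt norm, so it is
$O_p(T^{-1/4})$. The second term is $o_p(\alpha^{1/2})$ by hypothesis, and the
third is $O_p(T^{-1/2})$ by Assumption E. As $a_2<1/2$, we obtain
$U^S=o_p(\alpha^{1/2})$, and hence $U^S\hR^S\to_p0$.

It remains to show that $f(I-\hP^\KK)\to_p0$. The definition of $\KK_S$ gives
$\|(I-\hP^\KK)A^S\|\le\alpha^{1/2}$. Therefore
\[
\|(I-\hP^\KK)(\PP^N+\Gamma)\|
\le\|\hP^S\PP^N\|+\alpha^{1/2}+\|A^S-\Gamma\|\to_p0 .
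\]
The range of $\PP^N+\Gamma$ is dense, because $\Gamma^*$ is injective on $\HH^S$.
So $(I-\hP^\KK)h\to_p0$ for every $h\in\HH$. This proves the claim when $f$ has
finite rank. It follows in general because $f$ is compact, hence a norm limit of
finite-rank operators. Thus $\hf\to_pf$, and $\hf^S=\hf-\hf^N\to_pf^S$.

\medskip\noindent\emph{Part (ii).} By Assumption E,
$\PP_k[\Gamma]\zeta=\Gamma h_k=\E[\langle z_{t-\kappa},h_k\rangle z_t]$. Hence
$\|\PP_k[\Gamma]\zeta\|^2\le\theta_k\,\E\|z_t\|^2$. The left side tends to
$\|\PP^S\zeta\|^2>0$, so
\begin{equation}\label{eq:theta}
\liminf_{k\to\infty}\theta_k>0 .
\end{equation}
Weyl's inequality gives $\KK_S\to_p\infty$, and thus $1/\theta_{\KK_S}=O_p(1)$.
By \eqref{eq:lin}, both $Z_T$ and $Z_T^S$ equal
$\sqrt{T/\theta_{\KK_S}}\,U^S\hR^S\zeta+o_p(1)$.

By \eqref{eq:gap}, $\|A^S-\Gamma\|/(\lambda_{\KK_S}-\lambda_{\KK_S+1})\to_p0$.
Also $\lambda_k-\lambda_{k+1}\le2\sigma_1(\sigma_k-\sigma_{k+1})$. So Lemma
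\ref{lem:wedin}, which is deterministic, applies to $(G,G',k)=(\Gamma,A^S,\KK_S)$
with probability tending to one. It gives
\begin{equation}\label{eq:second}
\hR^S-R_{\KK_S}[\Gamma]\to_p0 .
\end{equation}
If $\sqrt T\,U^S=O_p(1)$, we may therefore replace $\hR^S\zeta$ by $h_{\KK_S}$.
The resulting expression is $S_T(\KK_S)$.

\medskip\noindent\emph{Part (iii).} By M(a) and (b), the squared
Hilbert--Schmidt norm of $U^S$ has expectation
$T^{-1}\tr\widetilde C_0\,\tr\widetilde C_u$. So $U^S=O_p(T^{-1/2})$, and the
proofs of (i) and (ii) apply.

Consider first the nonrandom level $k=k_T=\#\{j:\lambda_j>\alpha\}$, which tends
to infinity. Then $S_T(k)=T^{-1/2}\sum_t\gamma_t\tilde u_t$, where
$\gamma_t=\langle z_{t-\kappa},h_k\rangle/\sqrt{\theta_k}$ is
$\mathfrak G_{t-1}$-measurable. By \eqref{eq:theta},
$\|h_k\|^2/\theta_k\le c/\alpha$ for large $T$. Together with M(d), this gives
\[
\E\gamma_t^2=1,\qquad \E\gamma_t^4\le\frac c{\alpha^2},\qquad
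\Big|\frac1T\sum_t\gamma_t^2-1\Big|
\le\frac c\alpha\Big\|\frac1T\sum_tz_{t-\kappa}\otimes z_{t-\kappa}
-\widetilde C_0\Big\|\to_p0 .
\]
We use the martingale central limit theorem in the following form (Hall and
Heyde, 1980, Corollary 3.1). The row sums of a real martingale difference array
converge in law to $N(0,s^2)$ if the sum of the conditional variances tends to
$s^2$ in probability and the sum of the absolute moments of order $2+\delta$
tends to zero. Apply it to $T^{-1/2}\gamma_t\langle\tilde u_t,\varphi\rangle$,
with $\varphi\in\HH_y$. By M(b), the conditional variances sum to
$\langle\varphi,\widetilde C_u\varphi\rangle+o_p(1)$. By M(c) and H\"older's
inequality, the moments sum to at most
\[
c\,T^{-\delta/2}\max_t\E|\gamma_t|^{2+\delta}
\le c\max_t(\E\gamma_t^4/T)^{\delta/2}\le c\,(T\alpha^2)^{-\delta/2}\to0 .
\]
So every $\langle S_T(k),\varphi\rangle$ has the required limit. Moreover,
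$S_T(k)$ has the same trace-class covariance $\widetilde C_u$ for every $T$. Its
tail in a fixed orthonormal basis is thus small in mean square, uniformly in $T$.
It follows that $S_T(k_T)\to_dN(0,\widetilde C_u)$. Under \eqref{eq:notie},
Weyl's inequality gives $\mathbb P(\KK_S=k_T)\to1$, and \eqref{eq:clt} follows.

\smallskip
\emph{Density one.} Call $T$ exceptional if
$|\sigma_j-\alpha_T^{1/2}|<T^{-1/2}\log T$ for some $j$. Consider $T\in[n,2n]$
with $n$ large. Only the $\sigma_j$ above $\alpha_{2n}^{1/2}/2$ can matter. There
are $O(n^{a_2/2})$ of them, since the triangle inequality for the trace norm
gives $\sum_j\sigma_j\le\E\|u_t^S\|^2$. Successive values of $\alpha_T^{1/2}$
differ by at least $cn^{-1-a_2/2}$, so each $\sigma_j$ accounts for
$O(n^{1/2+a_2/2}\log n)$ exceptional $T$. The total is
$O(n^{1/2+a_2}\log n)=o(n)$. The remaining sample sizes thus have density one,
and they satisfy \eqref{eq:notie}.

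\smallskip
\emph{All sample sizes when $\rho_k\to1$.} Choose an integer $q$ with
$\alpha_{qT}\le\alpha_T/4$. At sample size $qT$, every $j$ with
$\lambda_j>\alpha_T/2$ is retained with probability tending to one. So
\eqref{eq:gap} gives $\max\{\tau_j:\lambda_j>\alpha_T/2\}=o(T^{1/2})$. Since
$\sup_j|\sigma_j[A^S]^2-\lambda_j|=O_p(T^{-1/2})$, at most one eigenvalue is
moved across the threshold, with probability tending to one. That is,
$\mathbb P(|\KK_S-k_T|\le1)\to1$. By M(a) and (b),
\[
\E\|S_T(j+1)-S_T(j)\|^2=2(1-\rho_j)\tr\widetilde C_u .
\]
Taking $j=k_T-1$ and $j=k_T$ shows that $S_T(\KK_S)=S_T(k_T)+o_p(1)$.
\end{proof}

\section{Supplementary theoretical results}\label{app:supp}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}. Here we
read the hypotheses of NS jointly. That is, $(\mathcal E_t^x,e_t)$ is stationary
and geometrically strongly mixing, the covariance of $u_t$ does not depend on
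$t$, and the convergence in Assumption \ref{as:1}(d) holds jointly with
$V/T\to_dV_1=\int_0^1W^N\otimes W^N$. We write $W^N$, $W^S$ and $W^u$ for the
Brownian motions attached there to $u_t^N$, $u_t^S$ and $u_t$.

We use the following inequality of Dehling and Philipp (1982). If Hilbert-valued
$p$ and $q$ generate $\sigma$-fields with strong mixing coefficient $\mu$, then
\begin{equation}\label{eq:dp}
|\E\langle p,q\rangle-\langle\E p,\E q\rangle|
\le c\,\mu^{1/4}\|p\|_{L^4}\|q\|_{L^2}
\end{equation}
for an absolute constant $c$.

\subsection{Verification of Assumption M(d)}

Put $F_t=(z_t\otimes z_t)1\{\|z_t\|\le T\}$. With probability tending to one,
$F_t=z_t\otimes z_t$ for all $t\le T$. Also $\E F_t=\widetilde C_0+O(T^{-2})$. By
\eqref{eq:dp}, the Hilbert--Schmidt covariance of $F_t$ and $F_{t+j}$ is at most
$c\min(1,T^4\beta^j)$ in absolute value, for some $\beta<1$. These bounds sum to
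$O(\log T)$. So the error in M(d) is $O_p(\sqrt{T^{-1}\log T})=o_p(\alpha)$.

\subsection{Limit laws of the nonstationary components}

For a sequence $b_t$ and an integer $\ell$, put
\[
M_\ell(b)=\frac1T\sum_t\PP^Nx_{t-\ell}\otimes b_t,\qquad
B_\ell(b)=M_\ell(b)(V/T)^\dag .
\]
Note that $B_\ell(z)=B_\ell(u^S)+\PP^SB_\ell(e)$.

\begin{proposition}\label{prop:laws}
Let Assumptions \ref{as:1}, E and \ref{as:2} hold, read as above. Then
\begin{align}
T(\hP^N-\PP^N)&=B_\kappa(z)+B_\kappa(z)^*+o_p(1),\label{eq:lawP}\\
T(\hQ^N-\PP^N)&=B_{-\kappa}(z)+B_{-\kappa}(z)^*+o_p(1).\label{eq:lawQ}
\end{align}
If also $T^{-1}\sum_te_{t-\kappa}\otimes u_t\to_p0$, then
\begin{equation}\label{eq:lawf}
T(\hf^N-f^N)=f\{B_\kappa(z)+B_\kappa(z)^*\}+B_\kappa(u)-fB_\kappa(e)+o_p(1).
\end{equation}
For $\ell=\pm\kappa$ we have $B_\ell(e)=O_p(1)$ and, jointly in the
Hilbert--Schmidt norm,
\begin{align*}
B_\ell(u^S)&\to_d\Big(\int_0^1W^N\otimes dW^S
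+\sum_{j\ge\ell}\E[u^N_{t-j}\otimes u_t^S]\Big)V_1^\dag,\\
B_\kappa(u)&\to_d\Big(\int_0^1W^N\otimes dW^u\Big)V_1^\dag .
\end{align*}
\end{proposition}

Theorem 4.1 of NS, with its limit understood in distribution, is \eqref{eq:lawQ}
under their displayed definition of $\widehat C$. Under the convention of Remark
\ref{rem:adjoint} the lag changes sign, and their Theorems 4.1 and 4.2 become
\eqref{eq:lawP} and \eqref{eq:lawf}. The terms in $B_\ell(e)$ are their
measurement error corrections, and the proviso for \eqref{eq:lawf} is one that
their proof uses.

\begin{proof}
Expanding the square verifies the identity
$\hP^N-\PP^N=\PP^S\hP^N+\hP^N\PP^S-(\hP^N-\PP^N)^2$. By \eqref{eq:crude},
\eqref{eq:first} and Assumption E,
\[
T\PP^S\hP^N=T\PP^SA\hR^N=\PP^SA(V/T)^\dag+o_p(1)=B_\kappa(z)+o_p(1).
\]
This proves \eqref{eq:lawP}. The same argument for $A^*$, followed by a shift of
the time index, proves \eqref{eq:lawQ}. Likewise
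$TU\hR^N=B_\kappa(\tilde u)+o_p(1)$, and \eqref{eq:lawf} follows from Proposition
\ref{prop:exact}.

Put $Y_t=\sum_{s=1}^tu_s^N$, so that $\max_{t\le T}\|Y_t\|=O_p(\sqrt T)$ by
\eqref{eq:bn}. Up to $o_p(1)$, the operator $M_\ell(b)$ differs from each of
$T^{-1}\sum_tY_t\otimes b_t$ and $T^{-1}\sum_tY_{t-1}\otimes b_t$ by finitely
many sample moments $T^{-1}\sum_tu^N_{t-j}\otimes b_t$. For $b=u^S$, these
converge by Assumption \ref{as:1}(c). For $b=u$ and $j\ge0$, they tend to zero by
the truncation argument in the proof of Theorem \ref{thm:main}(i). Assumption
\ref{as:1}(d) therefore gives the stated limits in any finite set of coordinates.

To control the remaining coordinates, we use the decomposition of Gordin (1969).
For $b\in\{u^S,e\}$, put
$g_t=\sum_{j\ge1}\E[b_{t+j}\mid\mathcal E_s^x,e_s:s\le t]$. The series converges
in $L^2$, by \eqref{eq:dp} applied to $b_{t+j}$ and its conditional expectation.
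Then $m_t=b_t+g_t-g_{t-1}$ is a martingale difference. For $b=u$, take $m_t=u_t$
and $g_t=0$. Summation by parts gives
\[
\sum_tY_{t-1}\otimes b_t
=\sum_tY_{t-1}\otimes m_t+\sum_tu_t^N\otimes g_t-Y_T\otimes g_T .
\]
On the event $\max_{t\le T}\|Y_t\|\le r\sqrt T$, we may insert the indicators
$1\{\|Y_{t-1}\|\le r\sqrt T\}$ in the martingale. So, for any orthogonal
projection $\Pi$, the Hilbert--Schmidt norm of $\Pi M_\ell(b)$ is bounded on this
event by $o_p(1)$ plus a variable with expectation at most
\[
c_r(\|\Pi m_t\|_{L^2}+\|\Pi g_t\|_{L^2}+\|\Pi b_t\|_{L^2}).
\]
Taking $\Pi=I$ gives $B_\ell(e)=O_p(1)$. If $\Pi$ projects onto the tail of an
orthonormal basis, the bound tends to zero with the tail, uniformly in $T$. This
upgrades the coordinatewise limits to limits in the Hilbert--Schmidt norm.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
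\setlength{\itemsep}{0pt}}
\small
\item Beare, B. K., J. Seo and W.-K. Seo (2017). Cointegrated linear processes in
Hilbert space. \emph{Journal of Time Series Analysis} 38, 1010--1027.
\item Cardot, H., A. Mas and P. Sarda (2007). CLT in functional linear regression
models. \emph{Probability Theory and Related Fields} 138, 325--361.
\item Chang, Y., C. S. Kim and J. Y. Park (2016). Nonstationarity in time series
of state densities. \emph{Journal of Econometrics} 192, 152--167.
\item Chen, C., S. Guo and X. Qiao (2022). Functional linear regression:
dependence and error contamination. \emph{Journal of Business \& Economic
Statistics} 40, 444--457.
\item Dehling, H. and W. Philipp (1982). Almost sure invariance principles for
weakly dependent vector-valued random variables. \emph{Annals of Probability} 10,
689--701.
\item Engl, H. W., M. Hanke and A. Neubauer (1996). \emph{Regularization of
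Inverse Problems}. Kluwer.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Mathematics Doklady} 10, 1174--1176.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.
\item Hansen, B. E. (1992). Convergence to stochastic integrals for dependent
heterogeneous processes. \emph{Econometric Theory} 8, 489--500.
\item Hansen, P. C. (1987). The truncated SVD as a method for regularization.
\emph{BIT} 27, 534--553.
\item Leeb, H. and B. M. P\"otscher (2005). Model selection and inference: facts
and fiction. \emph{Econometric Theory} 21, 21--59.
\item Nam, K. and W.-K. Seo (2025). Functional regression with nonstationarity
and error contamination: application to the economic impact of climate change.
arXiv:2509.08591.
\item Nam, K. and W.-K. Seo (2026). Anthropogenic forcing, climate change, and
the shape of warming: statistical inference for distributional cointegration.
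arXiv:2609.16509.
\item Seo, W.-K. (2024). Functional principal component analysis for cointegrated
functional time series. \emph{Journal of Time Series Analysis} 45, 320--330.
\item Seong, D. and W.-K. Seo (2025). Functional instrumental variable regression
with an application to estimating the impact of immigration on native wages.
\emph{Econometric Theory}. Preprint: arXiv:2110.12722.
\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular
value decomposition. \emph{BIT} 12, 99--111.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}
13, 217--232.
\end{list}

\end{document}
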